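# STRONG CONVERGENCE OF AN ANCHORED FORWARD-REFLECTED-BACKWARD METHOD BEYOND 2-UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajo proved that an anchored forward-reflected-backward iteration converges strongly to a zero of $A+B$ in a 2-uniformly convex and uniformly smooth Banach space, where $A$ is maximal monotone and $B$ is monotone and Lipschitz continuous. We keep the iteration unchanged. With suitable vanishing parameters, it converges strongly in every smooth, uniformly convex space, for every uniformly continuous monotone $B$ such that a zero exists. In the original range of parameters, uniform smoothness and the auxiliary condition (I) are superfluous. In $L^q[0,1]$ we obtain necessary and sufficient conditions on regular vanishing parameters. For example, let $2<q<\infty$, and take step sizes $(n+1)^{-a}$ and anchoring weights $(n+1)^{-b}$ with $a,b>0$. Then the iteration converges to the generalized projection of the anchor for all solvable Lipschitz problems exactly when $a<b\le1$ and $b<aq/(q-2)$. The convergence results follow from one theorem on Bregman kernels in an arbitrary Banach space. It also covers the entropic iteration in $L^1$ when a solution of finite entropy exists.

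2020 *Mathematics Subject Classification.* 47H05, 47J25, 49J40.

*Key words and phrases.* Forward-reflected-backward splitting, strong convergence, modulus of convexity, Bregman distance, variational inequality problems.

## 1. Introduction

In what follows, $E$ is a real Banach space, $E^*$ is its dual and $\langle x,x^*\rangle$ is their pairing. Given a closed convex set $C\subset E$, a maximal monotone operator $A\subset E\times E^*$ with $D(A)\subset C$ and a monotone mapping $B:C\to E^*$, we look for a point of $F=(A+B)^{-1}0$. Convex minimization and variational inequality problems are of this form.

In a Hilbert space, the forward-backward method of Lions and Mercier [10] and Passty [16] may fail when $B$ is only Lipschitz continuous. Tseng [19] remedied this by a second evaluation of $B$. Malitsky and Tam [12] obtained weak convergence with a single evaluation, by the iteration
$$x_{n+1}=J^A_{\lambda_n}\big(x_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big).$$
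Nakajo [15] added an anchor $u\in E$ and considered
$$\begin{cases}x_1,x_2\in C,\\ x_{n+1}=J^A_{\lambda_n}J^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})-\alpha_n(Jx_n-Ju)\big)\end{cases}\tag{1}$$
for $n\ge2$, where $J$ is the duality mapping. By [15, Theorem 3.4], $\{x_n\}$ converges strongly to the generalized projection $\Pi_Fu$ under the following assumptions: $E$ is 2-uniformly convex and uniformly smooth, $B$ is $L$-Lipschitz, $F\neq\emptyset$, a demiclosedness condition (I) holds, and
$$0<\inf\lambda_n\le\sup\lambda_n<\frac c{2L},\qquad \alpha_n\to0,\qquad\sum\alpha_n=\infty .$$
Here $c$ is the constant in Theorem 2.1 below. Infinite-dimensional $L^q$ spaces with $q>2$, as well as $L^1$, are not covered.

The splitting methods of Shehu [18] and Muangchoo et al. [13] need the same geometry. Izuchukwu, Reich and Shehu [7] treated reflexive spaces with a strongly convex Legendre kernel. In Hilbert spaces, strongly convergent reflected methods appear in [8, 9]. A line search for continuous $B$ is given in [14]. Residual bounds for an extragradient method in finite-dimensional $\ell_q$ spaces are proved in [6]. Iterative regularization with vanishing steps and no reflected term goes back to Bruck [3]; see [1] for uniformly convex and uniformly smooth spaces.

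In this paper, we ask in which spaces, and for which parameters, the iteration (1) itself converges. Assuming $F\ne\emptyset$, we prove the following.

- Theorem 3.4 of [15] holds in every smooth 2-uniformly convex space, without uniform smoothness and without condition (I). Monotonicity of $B$ can be weakened to that of $A+B$ (Theorem 4.2).
- In every smooth, uniformly convex space there are parameters, independent of $A$ and $B$, for which (1) converges strongly for all uniformly continuous $B$ (Corollary 4.3). Among smooth, strictly convex and reflexive spaces, a constant step size can serve all $L$-Lipschitz problems only in the 2-uniformly convex ones (Proposition 5.3).
- Let $E$ be smooth and $p$-uniformly convex, let $B$ be $\nu$-Hölder with $p>1+\nu$, and let the parameters be regular and vanishing. Besides $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n\to0$, it suffices that $\lambda_n^{p/(p-1-\nu)}$ be small on average compared with $\alpha_n$. These conditions are also necessary if $E$ contains $\ell_p^2$ isometrically (Theorem 5.1). This covers $L^q[0,1]$ for $1<q<\infty$, with $p=\max\{q,2\}$.
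- The entropic form of (1) converges in the norm of $L^1$ for monotone Lipschitz variational inequalities on probability densities. Here we assume that a solution has finite entropy, that $\limsup\lambda_n<1/(2L)$ and $\sum\alpha_n=\infty$, and that $\alpha_n/\lambda_n$ decreases to $0$ (Theorem 4.4).

To our knowledge these results are new. No rate of convergence is claimed.

The energy $H_n$ in our proof comes from [12, 15]. Trading a lack of strong convexity or Lipschitz continuity for an additive error is the device of Devolder, Glineur and Nesterov [5], also used in [6]. Our variation condition on $\alpha_n/\lambda_n$ is modelled on that of Cominetti, Peypouquet and Sorin [4] for Tikhonov flows. The example in Theorem 5.1 uses a drift along the solution set caused by oscillation, an effect known for gradient descent [2]. Our main step is to add to $H_n$ finitely many energies centered at points of the graph of $A+B$, weighted by Lagrange multipliers. This replaces the usual argument with weak cluster points.

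## 2. Preliminaries

The modulus of convexity of $E$ is
$$\delta_E(t)=\inf\{1-\|x+y\|/2:\ \|x\|=\|y\|=1,\ \|x-y\|\ge t\},\qquad 0\le t\le2 .$$
The space is uniformly convex if $\delta_E(t)>0$ for $t>0$. For $p\ge2$, it is $p$-uniformly convex if $\delta_E(t)\ge c_0t^p$ for some $c_0>0$. For $1<q<\infty$, the space $L^q$ is smooth and $\max\{q,2\}$-uniformly convex.

If $E$ is smooth, $J$ is the derivative of $\frac12\|\cdot\|^2$, and we put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The point $\Pi_Ku$ is the minimizer of $\phi(\cdot,u)$ over $K$. We write $N_C$ for the normal cone operator of $C$, so that $(N_C+B)^{-1}0$ is the solution set $VI(C,B)$ of the variational inequality.

A proper convex function $h$ is *uniformly convex on bounded sets* if for all $R,\varepsilon>0$ there is $\delta>0$ such that
$$h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-\delta$$
whenever $x,y\in\operatorname{dom}h$, $\|x\|,\|y\|\le R$ and $\|x-y\|\ge\varepsilon$. For $\xi\in\partial h(y)$, put
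$$D(x;y,\xi)=h(x)-h(y)-\langle x-y,\xi\rangle .$$
This is at least $h(x)+h(y)-2h((x+y)/2)$. Hence, for such $h$ and all $R,\varepsilon>0$, there is $M$ with
$$\|x-y\|\le\varepsilon+M\,D(x;y,\xi)\qquad(\|x\|,\|y\|\le R).\tag{2}$$

We use two known theorems.

**Theorem 2.1** (Xu [20]). *If $E$ is uniformly convex, then $\frac12\|\cdot\|^2$ is uniformly convex on bounded sets. A smooth space $E$ is 2-uniformly convex if and only if there is $c>0$ with $\phi(x,y)\ge c\|x-y\|^2$ for all $x,y\in E$.*

**Theorem 2.2** (Rockafellar [17]). *If $E$ is smooth, strictly convex and reflexive and $A$ is maximal monotone, then $J+\lambda A$ is onto $E^*$ for every $\lambda>0$.*

In that case the resolvent $J^A_\lambda=(J+\lambda A)^{-1}J$ is single valued, and (1) is well defined.

**Lemma 2.3.** *Let $E$ be smooth, $s\in(0,1]$ and $k>0$. If $\delta_E(t)\ge kt^2$ for all $t\in[s,2]$, then*
$$k\|x-y\|^2\le\tfrac12\phi(x,y)+2ks^2\min\{\|x\|,\|y\|\}^2\qquad(x,y\in E).$$

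*Proof.* Taking $t=2$ gives $k\le1/4$, so we may assume $x,y\ne0$. Write $x=a\hat x$ and $y=b\hat y$ with $a,b>0$ and unit vectors $\hat x,\hat y$. Put $t=\|\hat x-\hat y\|$ and $m=\min\{a,b\}$. Since $1+\langle\hat x,J\hat y\rangle\le\|\hat x+\hat y\|\le2-2\delta_E(t)$, we have
$$\phi(x,y)=(a-b)^2+2ab(1-\langle\hat x,J\hat y\rangle)\ge(a-b)^2+4m^2\delta_E(t).$$
Moreover, $\|x-y\|\le|a-b|+mt$ and $kt^2\le\delta_E(t)+ks^2$. Hence
$$k\|x-y\|^2\le2k(a-b)^2+2m^2\delta_E(t)+2ks^2m^2,$$
and the claim follows. □

Let $\{\alpha_n\}\subset(0,1]$ with $\sum\alpha_n=\infty$. We call a nonnegative sequence $\{e_n\}$ *negligible* if the solution of
$$\rho_1=0,\qquad\rho_{n+1}=(1-\alpha_n)\rho_n+e_n\tag{3}$$
tends to $0$. Since $e_n\le\rho_{n+1}$, a negligible sequence tends to $0$.

**Lemma 2.4.** *Sequences which are $o(\alpha_n)$ or summable are negligible. Negligibility is preserved by sums, by positive multiples and by passing to an eventually smaller nonnegative sequence. If $\{e_n\}$ is negligible, then:*

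(a) *$\{e_{n-1}\}$ is negligible, where $e_0=0$;*

(b) *if $V_{n+1}\le(1-\alpha_n/2)V_n+\beta\alpha_n+e_n$ for large $n$, then $\limsup V_n\le2\beta$;*

(c) *if $M\ge0$, $U_n\ge0$ and $U_{n+1}\le(1-\alpha_n/2+e_n)U_n+M\alpha_n$ for large $n$, then $\{U_n\}$ is bounded.*

*Proof.* Let $0<a\le1$ and suppose that $W_{n+1}\le(1-a\alpha_n)W_n+a\alpha_n\beta_n$ for large $n$. Then
$$\limsup W_n\le\limsup\beta_n,\tag{4}$$
because $(W_{n+1}-\beta')_+\le(1-a\alpha_n)(W_n-\beta')_+$ eventually, for each $\beta'>\limsup\beta_n$. The first two assertions follow from (4) and the linearity of (3). In the summable case, apply (4) to $\rho_n+\sum_{j\ge n}e_j$.

(a) Let $\rho_n'$ solve (3) for the shifted sequence. Then $W_n=\rho'_n-\rho_n+e_{n-1}$ satisfies $W_{n+1}=(1-\alpha_n)W_n+\alpha_ne_{n-1}$. Apply (4).

(b) The sequence $W_n=V_n-\rho_n$ satisfies $W_{n+1}\le(1-\alpha_n/2)W_n+\alpha_n(\beta+\rho_n/2)$. Apply (4).

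(c) For large $n$, the sequence $W_n=\exp(-\rho_n)U_n$ satisfies
$$W_{n+1}\le\exp\big(-\alpha_n(\tfrac12-\rho_n)\big)W_n+M\alpha_n\le(1-\alpha_n/8)W_n+M\alpha_n .$$
Thus $\{W_n\}$, and with it $\{U_n\}$, is bounded. □

**Lemma 2.5.** *Let $g$ be proper, lower semicontinuous, convex, bounded below and uniformly convex on bounded sets, with $g(x)\to\infty$ as $\|x\|\to\infty$. Let $\mathcal L$ be a family of continuous affine functions such that*
$$S=\{x\in\operatorname{dom}g:\ l(x)\le0\text{ for all }l\in\mathcal L\}$$
*is nonempty. Then $g$ has a unique minimizer $z$ on $S$. For every $\varepsilon>0$, some finite nonnegative combination $\ell$ of members of $\mathcal L$ satisfies $g+\ell\ge g(z)-\varepsilon$ on $E$.*

*Proof.* Consider the pairs $i=(I,\tau)$, where $I\subset\mathcal L$ is finite and $0<\tau\le1$, directed by increasing $I$ and decreasing $\tau$. Put
$$K_i=\{x\in\operatorname{dom}g:\ l(x)\le\tau\text{ for }l\in I\},\qquad m_i=\inf_{K_i}g .$$
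The numbers $m_i$ increase to some $m\le\inf_Sg$. Choose $v_i\in K_i$ with $g(v_i)\le m_i+\tau$. This net is bounded. For $j,j'\ge i$, the midpoint of $v_j$ and $v_{j'}$ lies in $K_i$, so
$$\frac{g(v_j)+g(v_{j'})}2-g\Big(\frac{v_j+v_{j'}}2\Big)\le m+\tau-m_i .$$
Hence the net is Cauchy. Its limit $z$ belongs to $S$ and satisfies $g(z)\le m$. Thus $z$ minimizes $g$ on $S$ and $g(z)=m$. It is unique by strict convexity.

Now choose $i$ with $m_i\ge m-\varepsilon$. The point $z$ satisfies the finitely many constraints $l\le\tau$ strictly. The Lagrange multiplier theorem under Slater's condition [11, Section 8.3] gives $c_l\ge0$ such that $g+\sum_{l\in I}c_l(l-\tau)\ge m_i$ on $\operatorname{dom}g$. Take $\ell=\sum_{l\in I}c_l\,l$. □

## 3. A main result

In this section $E$ is an arbitrary real Banach space. Let $h:E\to(-\infty,\infty]$ be proper, lower semicontinuous, convex and uniformly convex on bounded sets. Let $A\subset E\times E^*$ and $B:C\to E^*$ be such that $D(A)\subset C$ and $T=A+B$ is monotone. Fix $u^*\in E^*$, and put $g=h-\langle\cdot,u^*\rangle$ and
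$$S=\{z\in\operatorname{dom}h:\ \langle y-z,y^*\rangle\ge0\text{ for all }(y,y^*)\in T\text{ with }y\in\operatorname{dom}h\}.$$
The set $S$ contains $F\cap\operatorname{dom}h$, and the two sets coincide in all our applications.

We consider sequences with $x_1,x_2\in C$ such that, for $n\ge2$,
$$\begin{cases}\xi_n\in\partial h(x_n),\\ \xi_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})-\alpha_n(\xi_n-u^*)\in\xi_{n+1}+\lambda_nAx_{n+1}.\end{cases}\tag{5}$$
For $h=\frac12\|\cdot\|^2$ and $u^*=Ju$, this is (1). Throughout, $\lambda_n>0$, $0<\alpha_n\le1$ and $\mu_n=\alpha_n/\lambda_n$.

**Theorem 3.1.** *Let $S\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\mu_n\to0$. Suppose that there are $\theta\in(0,1)$, numbers $k_n>0$ and a negligible sequence $\{e_n\}$ such that, for all large $n$,*
$$k_n\|x-y\|^2\le D(x;y,\xi)+e_n\big(1+\min\{\|x\|,\|y\|\}^2\big)\qquad(x\in E,\ \xi\in\partial h(y)),\tag{6}$$
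$$\lambda_n^2\|Bx-By\|^2\le\theta^2k_n^2\|x-y\|^2+k_ne_n\qquad(x,y\in C).\tag{7}$$
*Assume also one of the following:*

(A) *$\{\mu_n\}$ is eventually nonincreasing;*

(B) *$h$ is bounded on bounded subsets of $E$, and $\{(\mu_{n+1}-\mu_n)_+\}$ is negligible;*

(C) *$h$ is bounded on bounded subsets of $E$, and $\inf\lambda_n>0$.*

*Then every sequence $\{x_n\}$ satisfying (5) converges strongly to the unique minimizer $z$ of $g$ on $S$.*

*Proof.* Use (6) for one fixed $n$ with $(y,\xi)=(x_2,\xi_2)$. It shows that $g$ is bounded below and that $g(x)\to\infty$ as $\|x\|\to\infty$. So Lemma 2.5 applies to the functions $x\mapsto\langle x-y,y^*\rangle$, where $(y,y^*)\in T$ and $y\in\operatorname{dom}h$. In particular, $z$ exists. Below, $n$ is sufficiently large and $M$ denotes constants independent of $n$.

(i) *An energy inequality.* For $y\in\operatorname{dom}h$, put
$$D_n(y)=D(y;x_n,\xi_n),\qquad d_n=D_n(x_{n+1}),\qquad b_n=\lambda_{n-1}(Bx_n-Bx_{n-1}).$$
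By (5), there is $t_{n+1}\in Tx_{n+1}$ with
$$\lambda_nt_{n+1}=(1-\alpha_n)(\xi_n-\xi_{n+1})+\alpha_n(u^*-\xi_{n+1})+b_{n+1}-b_n .$$
The definitions give
$$\langle x_{n+1}-y,\xi_n-\xi_{n+1}\rangle=D_n(y)-D_{n+1}(y)-d_n,$$
$$\langle x_{n+1}-y,u^*-\xi_{n+1}\rangle=g(y)-g(x_{n+1})-D_{n+1}(y).$$
Set
$$\Gamma_n(y)=\alpha_n\big(g(y)-g(x_{n+1})\big)-\lambda_n\langle x_{n+1}-y,t_{n+1}\rangle .$$
Then
$$\begin{aligned}D_{n+1}(y)-\langle x_{n+1}-y,b_{n+1}\rangle={}&(1-\alpha_n)(D_n(y)-d_n)-\langle x_n-y,b_n\rangle\\&-\langle x_{n+1}-x_n,b_n\rangle+\Gamma_n(y).\end{aligned}\tag{8}$$

Let $w\in\operatorname{dom}h$. By Young's inequality and (7) with index $n-1$,
$$|\langle w-x_n,b_n\rangle|\le\frac{\theta k_{n-1}}2\big(\|w-x_n\|^2+\|x_n-x_{n-1}\|^2\big)+\frac{e_{n-1}}{2\theta}.$$
Applying (6) to both squares, we obtain
$$|\langle w-x_n,b_n\rangle|\le\frac\theta2\big(D_n(w)+d_{n-1}\big)+\eta_n,\qquad\eta_n=\frac2\theta\,e_{n-1}(1+\|x_n\|^2).\tag{9}$$
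Define
$$H_n(y)=D_n(y)-\langle x_n-y,b_n\rangle+\tfrac12d_{n-1}.$$
By (9) with $w=y$,
$$\tfrac12D_n(y)-\eta_n\le H_n(y)\le\tfrac32D_n(y)+d_{n-1}+\eta_n .\tag{10}$$
Put $\gamma=(1-\theta)/4$. From (8), and (9) with $w=x_{n+1}$,
$$H_{n+1}(y)\le H_n(y)-\alpha_nD_n(y)-2\gamma d_{n-1}-(2\gamma-\alpha_n)d_n+\Gamma_n(y)+\eta_n .$$
Once $\alpha_n\le\gamma$, (10) gives $\frac{\alpha_n}2H_n(y)\le\alpha_nD_n(y)+2\gamma d_{n-1}+\eta_n$. Therefore
$$H_{n+1}(y)\le\Big(1-\frac{\alpha_n}2\Big)H_n(y)-\gamma d_n+\Gamma_n(y)+2\eta_n .\tag{11}$$

(ii) *The sequence $\{x_n\}$ is bounded.* Since $z\in S$, we have
$$\Gamma_n(z)\le\alpha_n\big(g(z)-g(x_{n+1})\big)\le M\alpha_n .\tag{12}$$
By (6) for one fixed index, $1+\|x_n\|^2\le M(1+D_n(z))$. Hence $\eta_n\le Me_{n-1}(1+D_n(z))$.

Put $U_n=H_n(z)+1$. As $e_n\to0$, (10) yields $U_n\ge(1+D_n(z))/4$. Then (11) and (12) give
$$U_{n+1}\le(1-\alpha_n/2+Me_{n-1})U_n+M\alpha_n .$$
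By Lemma 2.4, $\{U_n\}$ is bounded, and so is $\{x_n\}$. It follows that $\{\eta_n\}$ is negligible.

(iii) *A second energy.* Fix $\varepsilon>0$. Lemma 2.5 provides finitely many $(y_i,y_i^*)\in T$ with $y_i\in\operatorname{dom}h$, and numbers $c_i\ge0$, such that
$$g(z)-g(x)\le\varepsilon+\ell(x)\quad(x\in E),\qquad\text{where }\ \ell(x)=\sum_ic_i\langle x-y_i,y_i^*\rangle .\tag{13}$$
Put $K_n=\sum_ic_i(H_n(y_i)+1)$. By (10), $K_n\ge0$ for large $n$. Monotonicity of $T$ gives
$$\langle x_{n+1}-y_i,t_{n+1}\rangle\ge\langle x_{n+1}-y_i,y_i^*\rangle .$$
Since $g$ is bounded below, (11) implies
$$K_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)K_n-\lambda_n\ell(x_{n+1})+M(\alpha_n+\eta_n).\tag{14}$$
In cases (B) and (C), $\partial h$ is bounded on bounded sets, so $\{K_n\}$ is bounded by (10).

(iv) *Cases (A) and (B).* Let $V_n=H_n(z)+\mu_nK_n$. Multiply (14) by $\mu_n$ and add (11) with $y=z$. Since $\mu_n\lambda_n=\alpha_n$, (12) and (13) give
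$$V_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)V_n+\varepsilon\alpha_n+2\eta_n+M\mu_n(\alpha_n+\eta_n)+(\mu_{n+1}-\mu_n)_+K_{n+1}.$$
The last term vanishes in case (A) and is negligible in case (B). The two terms before it are negligible because $\mu_n\to0$. By Lemma 2.4,
$$\limsup H_n(z)\le\limsup V_n\le2\varepsilon .$$

(v) *Case (C).* Choose an integer $N$ with $N\varepsilon\inf\lambda_n>1+\limsup K_n$. Sum (14) over the indices $n-N,\dots,n-1$. For large $n$, this shows that $\ell(x_j)\le\varepsilon$ for some $j\in\{n-N+1,\dots,n\}$.

Put $Q_n=\sum_{i=0}^Nd_{n-i}$. Since $\ell$ is Lipschitz continuous, (2) gives $\ell(x_{n+1})\le2\varepsilon+MQ_n$. By (12) and (13),
$$\Gamma_n(z)\le\alpha_n(3\varepsilon+MQ_n).$$
Let $P_n=\sum_{i=1}^N(N+1-i)d_{n-i}$. Then
$$P_{n+1}=P_n+(N+1)d_n-Q_n,\qquad 0\le P_n\le(N+1)Q_n .$$
For $V_n=H_n(z)+\gamma P_n/(N+1)$, inequality (11) yields
$$V_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)V_n+3\varepsilon\alpha_n+2\eta_n+\Big(M\alpha_n+\frac{\gamma\alpha_n}2-\frac\gamma{N+1}\Big)Q_n .$$
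The last term is eventually nonpositive. Hence $\limsup H_n(z)\le6\varepsilon$.

In all cases $\varepsilon$ was arbitrary, so $D_n(z)\to0$ by (10). Now (2) gives $x_n\to z$. □

## 4. Deduced results

We first identify $S$ for the iteration (1).

**Lemma 4.1.** *Let $E$ be smooth, strictly convex and reflexive, let $h=\frac12\|\cdot\|^2$, and let $A$ be maximal monotone with $D(A)\subset C$, where $C$ is closed. Suppose that $B:C\to E^*$ is continuous, that $\|Bx\|\le M(1+\|x\|)$ on $C$ for some $M$, and that $A+B$ is monotone. Then $S=F$.*

*Proof.* Monotonicity gives $F\subset S$. Let $z\in S$, $w\in E^*$ and $\lambda>0$. Apply Theorem 2.2 to $A(\cdot+z)+w$. It gives $(y_\lambda,y^*_\lambda)\in A$ with
$$J(y_\lambda-z)+\lambda(y_\lambda^*+w)=0 .$$
From $\langle y_\lambda-z,y_\lambda^*+By_\lambda\rangle\ge0$ we obtain
$$\|y^*_\lambda+w\|=\|y_\lambda-z\|/\lambda\le\|By_\lambda-w\| .$$
The growth bound now implies $y_\lambda\to z$ as $\lambda\downarrow0$, so $z\in C$. We may therefore take $w=Bz$, and then $y_\lambda^*\to-Bz$. The graph of $A$ is closed, so $-Bz\in Az$. □

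**Theorem 4.2.** *Let $C$ be a closed convex subset of a smooth, uniformly convex space $E$. Let $A$ be maximal monotone with $D(A)\subset C$, and let $B:C\to E^*$ be continuous, with $A+B$ monotone and $F\neq\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\mu_n\to0$, and that either $\inf\lambda_n>0$ or $\{(\mu_{n+1}-\mu_n)_+\}$ is negligible. Assume one of the following.*

(a) *$E$ is 2-uniformly convex, $B$ is $L$-Lipschitz, and $\limsup\lambda_n<c/(2L)$.*

(b) *There are $s_n\in(0,1]$ and $\omega_n>0$ such that $\{\lambda_ns_n\omega_n\}$ is negligible and, for large $n$,*
$$\|Bx-By\|\le\omega_n\ \text{ if }\|x-y\|\le s_n,\qquad\quad\delta_E(t)\ge\frac{4\lambda_n\omega_n}{s_n}\,t^2\ \text{ if }s_n\le t\le2 .$$

*Then the sequence (1) converges strongly to $\Pi_Fu$ for every $u\in E$.*

*Proof.* Take $h=\frac12\|\cdot\|^2$ and $u^*=Ju$. Then $D(x;y,Jy)=\phi(x,y)/2$, and $g$ differs from $\phi(\cdot,u)/2$ by a constant.

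In case (a), (6) and (7) hold with $k_n=c/2$, $e_n=0$ and any $\theta$ with $(2L/c)\limsup\lambda_n<\theta<1$.

In case (b), put $k_n=4\lambda_n\omega_n/s_n$ and $e_n=2k_ns_n^2=8\lambda_ns_n\omega_n$. Lemma 2.3 gives (6). Subdividing the segment $[x,y]$, we get
$$\|Bx-By\|\le\omega_n(1+\|x-y\|/s_n).$$
Hence $\lambda_n^2\|Bx-By\|^2\le k_n^2(\|x-y\|^2+s_n^2)/8$, and (7) holds with $\theta=1/2$.

In both cases $B$ grows at most linearly. Apply Lemma 4.1 and Theorem 3.1. □

Case (a) contains [15, Theorem 3.4], because $\inf\lambda_n>0$ and $\alpha_n\to0$ imply $\mu_n\to0$. Case (b) has the following consequences.

**Corollary 4.3.** *Let $E,C,A,B$ be as in the first two sentences of Theorem 4.2, and let $\lambda_n\to0$.*

(a) *If $\sum\lambda_n=\infty$, there is a sequence $\{\alpha_n\}$, depending only on $E$ and $\{\lambda_n\}$, such that (1) converges strongly to $\Pi_Fu$ whenever $B$ is uniformly continuous.*

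(b) *Let $E$ be $p$-uniformly convex and $\|Bx-By\|\le L\|x-y\|^\nu$ on $C$, where $0<\nu\le1$ and $p>1+\nu$. Put*
$$\sigma=\frac p{p-1-\nu}.$$
*If $\sum\alpha_n=\infty$, $\mu_n\to0$, and both $\{\lambda_n^\sigma\}$ and $\{(\mu_{n+1}-\mu_n)_+\}$ are negligible, then (1) converges strongly to $\Pi_Fu$.*

*Proof.* (a) Choose $s_n\in(0,1]$ tending to $0$ so slowly that $s_n\delta_E(s_n)\ge\sqrt{\lambda_n}$ for large $n$. Let $\mu_n$ be a fixed positive multiple of
$$\max\Big\{\sup_{j\ge n}\sqrt{s_j},\ \Big(\sum_{j\le n}\lambda_j\Big)^{-1}\Big\},$$
small enough that $\alpha_n=\lambda_n\mu_n\le1$. Then $\mu_n$ is nonincreasing and tends to $0$. Also $\sum\alpha_n=\infty$ by the Abel–Dini theorem, and $\lambda_ns_n=o(\alpha_n)$.

Since $B$ is uniformly continuous on a convex set, there is $\omega>0$ with $\|Bx-By\|\le\omega$ for $\|x-y\|\le1$. For large $n$ and $t\in[s_n,2]$,
$$\frac{\delta_E(t)}{t^2}\ge\frac{\sqrt{\lambda_n}}{4s_n}\ge\frac{4\lambda_n\omega}{s_n}.$$
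So Theorem 4.2(b) applies with $\omega_n=\omega$.

(b) Let $\delta_E(t)\ge c_0t^p$. For large $n$, take $s_n=(4L\lambda_n/c_0)^{1/(p-1-\nu)}$ and $\omega_n=Ls_n^\nu$. The two inequalities in Theorem 4.2(b) hold, and $\lambda_ns_n\omega_n$ is a constant multiple of $\lambda_n^\sigma$. □

Next we treat variational inequalities in a space which need not be reflexive, smooth or strictly convex.

**Theorem 4.4.** *Let $(\Omega,m)$ be a probability space and $C=\{x\in L^1(m):x\ge0,\ \int x\,dm=1\}$. Let $B:C\to L^\infty(m)$ be monotone and $L$-Lipschitz. Suppose that $\int x\log x\,dm<\infty$ for some $x\in VI(C,B)$. Let $x_1=x_2=1$ and, for $n\ge2$,*
$$x_{n+1}=Z_n^{-1}\,x_n^{1-\alpha_n}\exp\big(-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big),$$
*where $Z_n$ is the normalizing constant. If $\limsup\lambda_n<1/(2L)$, $\sum\alpha_n=\infty$, and $\mu_n$ is nonincreasing with limit $0$, then $\{x_n\}$ converges in $L^1(m)$ to the minimizer of $\int x\log x\,dm$ on $VI(C,B)$.*

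*Proof.* Let $h(x)=\int x\log x\,dm$ on $C$ and $h=\infty$ elsewhere. This function is convex and lower semicontinuous. Write $\mathrm{KL}(x|w)=\int x\log(x/w)\,dm$. For $x,y\in\operatorname{dom}h$, $0<t<1$ and $w=tx+(1-t)y$, Pinsker's inequality $\mathrm{KL}(x|w)\ge\frac12\|x-w\|_1^2$ gives
$$th(x)+(1-t)h(y)-h(w)=t\,\mathrm{KL}(x|w)+(1-t)\,\mathrm{KL}(y|w)\ge\tfrac12t(1-t)\|x-y\|_1^2 .$$
Thus $h$ is uniformly convex. Dividing by $t$ and letting $t\downarrow0$, we obtain (6) with $k_n=1/2$ and $e_n=0$. The bound on $\lambda_n$ gives (7), and also $\alpha_n\to0$.

By induction, $\xi_n=\log x_n$ lies in $L^\infty(m)$. It belongs to $\partial h(x_n)$ because $\mathrm{KL}(\cdot|x_n)\ge0$. Constant functions lie in $N_C(x_{n+1})$, so (5) holds with $A=N_C$ and $u^*=0$.

It remains to identify $S$. Let $z\in S$ and $y\in\operatorname{dom}h$. Testing with $z+t(y-z)$ and letting $t\downarrow0$ gives $\langle y-z,Bz\rangle\ge0$. Since $\operatorname{dom}h$ is dense in $C$, we get $z\in VI(C,B)$. Hence $S=VI(C,B)\cap\operatorname{dom}h$, and Theorem 3.1(A) applies. □

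## 5. Sharpness of the conditions

By a *$\nu$-Hölder problem* we mean the following data: a closed convex set $C$, a maximal monotone $A$ with $D(A)\subset C$, a monotone $\nu$-Hölder mapping $B:C\to E^*$ with $F\ne\emptyset$, and points $u\in E$ and $x_1,x_2\in C$. When $A=N_C$, the point $x_{n+1}$ minimizes $\frac12\|x\|^2-\langle x,v_n\rangle$ over $C$, where $v_n$ is the argument of $J^{-1}$ in (1).

**Theorem 5.1.** *Let $p\ge2$, $0<\nu\le1$, $p>1+\nu$ and $\sigma=p/(p-1-\nu)$. Let $E$ be a smooth, $p$-uniformly convex space containing $\ell_p^2$ isometrically. Suppose that $0<\alpha_n<1$, $\alpha_n\to0$, $\lambda_n\to0$, $\lambda_{n+1}/\lambda_n\to1$, and that $\{\mu_n\}$ is monotone. Then the following are equivalent:*

(a) *the sequence (1) converges strongly to $\Pi_Fu$ for every $\nu$-Hölder problem;*

(b) *$\sum\alpha_n=\infty$, $\mu_n\to0$, and $\{\lambda_n^\sigma\}$ is negligible.*

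*Proof.* Corollary 4.3(b) shows that (b) implies (a). Assume (a).

(i) *The first two conditions.* Take $C=E$, $A=B=0$, $u=0$ and $x_2\ne0$. Then $x_{n+1}=(1-\alpha_n)x_n$, so $\sum\alpha_n=\infty$.

If $\mu_n\not\to0$, then $\mu=\inf\mu_n>0$. Fix a unit vector $v$, and take $C=[0,v]$, $A=N_C$, $B\equiv(\mu/2)Jv$ and $u=x_1=x_2=v$. Then $F=\{0\}$. We have $x_n=t_nv$, where $t_{n+1}$ is the point of $[0,1]$ nearest to $(1-\alpha_n)t_n+\alpha_n-\lambda_n\mu/2$. By induction $t_n\ge1/2$, which contradicts (a).

(ii) *A problem in the plane.* Let $X\subset E$ be a copy of $\ell_p^2$, with coordinates $(s,y)$. Put $w=y/s$, $\beta=\nu/(1+\nu)$ and
$$C=\{(s,y):s\ge\tfrac12,\ 0\le y\le s\},\qquad A=N_C,\qquad B(s,y)=(-\beta w^{1+\nu},\,w^\nu).$$
The mapping $B$ is the gradient of the convex function $y^{1+\nu}/((1+\nu)s^\nu)$, so it is monotone. It is $\nu$-Hölder because $w$ is Lipschitz on $C$ with values in $[0,1]$.

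We regard $B$ as $E^*$-valued through a linear right inverse of the restriction map $E^*\to X^*$. The iteration depends only on restrictions of functionals to $X$, so we may compute in $X$. We have $F=\{(s,0):s\ge1/2\}$. Take $u=(1,0)$, so that $\Pi_Fu=u$.

On $C$, the duality mapping of $X$ is
$$J(s,y)=(a,aw^{p-1}),\qquad a=\|(s,y)\|^{2-p}s^{p-1}\le s .$$
Consequently,
$$\text{if }v_n=(a,a')\text{ with }a\ge\tfrac12\text{ and }a'\le a,\text{ then }Jx_{n+1}=(a,\max\{a',0\}).\tag{15}$$
Indeed, the point with this image minimizes $\frac12\|x\|^2-\langle x,v_n\rangle$ over the half-plane $y\ge0$, and it lies in $C$.

Write $Jx_n=(a_n,a_nw_n^{p-1})$. We start from $x_1=u$, $a_2=1$ and a small $w_2>0$, to be fixed below.

(iii) *Two steps of the iteration.* Let $n$ be even, with $w_{n-1}=0<w_n$ and $a_n\ge1/2$. The coordinates of $v_n$ are
$$1+(1-\alpha_n)(a_n-1)+\beta(\lambda_n+\lambda_{n-1})w_n^{1+\nu},\qquad(1-\alpha_n)a_nw_n^{p-1}-(\lambda_n+\lambda_{n-1})w_n^\nu .$$
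The first is at least $1/2$. The second is nonpositive if
$$R_n:=a_nw_n^{p-1-\nu}/\lambda_n\le1+\lambda_{n-1}/\lambda_n .\tag{16}$$
In that case $w_{n+1}=0$ by (15), and
$$v_{n+1}=(1-\alpha_{n+1})Jx_{n+1}+\alpha_{n+1}Ju+\lambda_nBx_n .$$
Put $\pi_n=(1-\alpha_n)(1-\alpha_{n+1})$ and $\Lambda_n=(1-\alpha_{n+1})(\lambda_n+\lambda_{n-1})-\lambda_n$. Applying (15) again, we obtain
$$a_{n+2}-1=\pi_n(a_n-1)+\beta\Lambda_nw_n^{1+\nu},\qquad a_{n+2}w_{n+2}^{p-1}=\lambda_nw_n^\nu,\tag{17}$$
provided that the number $a_{n+2}$ given by the first formula satisfies
$$a_{n+2}\ge\max\{\tfrac12,\ \lambda_nw_n^\nu\}.\tag{18}$$
With $\tau=\nu/(p-1)\in(0,1)$, the second formula in (17) becomes
$$R_{n+2}=\frac{\lambda_n}{\lambda_{n+2}}\Big(\frac{a_{n+2}}{a_n}R_n\Big)^\tau .\tag{19}$$

(iv) *This pattern continues for all even $n$.* Put $\zeta_n=\alpha_n+\alpha_{n+1}+2\lambda_{n-1}$. Choose an even $n_0$ such that, for $n\ge n_0$,
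$$\lambda_n\le\tfrac12,\qquad\tfrac12\lambda_n\le\Lambda_n\le\lambda_{n-1},\qquad\frac{\lambda_n}{\lambda_{n+2}}\Big(\frac32(1+\zeta_n)\Big)^\tau\le\frac32 .$$
As $w_2\downarrow0$, induction over the finitely many even $n\le n_0$ shows that (16)–(18) hold and that $w_n\to0$, $a_n\to1$ and $R_n\to0$. Fix $w_2$ so small that the pattern holds up to $n_0$, with $a_{n_0}\ge1/2$ and $R_{n_0}\le3/2$.

Suppose that $n\ge n_0$ is even, $w_{n-1}=0<w_n$, $a_n\ge1/2$ and $R_n\le3/2$. Then (16) holds, since $\lambda_{n-1}\ge\lambda_n/2$. The first formula in (17) gives $a_{n+2}\ge\min\{a_n,1\}\ge1/2$, so (18) holds. It also gives
$$|a_{n+2}/a_n-1|\le\zeta_n .$$
By (19), $R_{n+2}\le3/2$, which completes the induction.

Moreover, (19) now reads $\log R_{n+2}=\tau\log R_n+o(1)$. Hence $R_n\to1$ along the even integers.

(v) *The third condition.* By (a), $x_n\to u$, so $a_n\to1$. Thus $w_n^{p-1-\nu}/\lambda_n\to1$ along the even integers. Since $1+(1+\nu)/(p-1-\nu)=\sigma$, (17) gives
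$$a_{n+2}-1\ge\pi_n(a_n-1)+\tfrac\beta3\lambda_n^\sigma$$
for large even $n$. Let $\rho_n$ solve (3) with $e_n=\lambda_n^\sigma$. For large $n$ we have $\rho_{n+2}\le\pi_n\rho_n+3\lambda_n^\sigma$.

So $W_n=\frac\beta9\rho_n-(a_n-1)$ satisfies $W_{n+2}\le\pi_nW_n$ for large even $n$. As $\sum\alpha_n=\infty$, it follows that $\limsup W_{2j}\le0$, and hence $\rho_{2j}\to0$. Finally, $\rho_{2j+1}\le\rho_{2j}+\lambda_{2j}^\sigma\to0$. Thus $\{\lambda_n^\sigma\}$ is negligible. □

**Corollary 5.2.** *Let $E=L^q[0,1]$ with $1<q<\infty$, let $p=\max\{q,2\}$, and let $0<\nu\le1$ with $p>1+\nu$. Take $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$ with $a,b>0$. Then (1) converges strongly to $\Pi_Fu$ for every $\nu$-Hölder problem if and only if*
$$a<b\le1\qquad\text{and}\qquad b<\frac{ap}{p-1-\nu}.$$

*Proof.* An isometric copy of $\ell_p^2$ is spanned by two disjointly supported functions if $q\ge2$, and by two independent Gaussian variables if $q<2$. The conditions $\sum\alpha_n=\infty$ and $\mu_n\to0$ mean $a<b\le1$.

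Assume these. If $b<a\sigma$, then $\lambda_n^\sigma=o(\alpha_n)$. If $b\ge a\sigma$, then $\lambda_n^\sigma\ge\alpha_n$, and the solution of (3) satisfies $\liminf\rho_n\ge1$. Apply Theorem 5.1. □

Lastly, we consider constant step sizes. For a smooth space $E\neq\{0\}$, put
$$c_E=\inf_{x\ne y}\frac{\langle x-y,Jx-Jy\rangle}{\|x-y\|^2}.$$
Integration along segments gives $\phi(x,y)\ge c_E\|x-y\|^2$. Conversely, $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. So $c_E$ is the best constant in Theorem 2.1, and $c_E>0$ exactly when $E$ is 2-uniformly convex.

**Proposition 5.3.** *Let $E\ne\{0\}$ be smooth, strictly convex and reflexive, and let $\lambda_n\equiv\lambda$ with $\lambda L>2c_E/3$. There is a monotone $L$-Lipschitz variational inequality with a unique solution, together with points $u,x_1,x_2$, for which (1) alternates between two distinct points for every $\{\alpha_n\}\subset(0,1]$.*

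*Proof.* Choose $x\ne y$ with $3\lambda L\|x-y\|^2\ge2\langle x-y,Jx-Jy\rangle$. Write $x=z+rv$ and $y=z-rv$, where $\|v\|=1$ and $r>0$. Put $C=[y,x]$, $A=N_C$ and $B(z+tv)=LtJv$. Then $F=\{z\}$.

The function $G(t)=\langle v,J(z+tv)\rangle$ is continuous and increasing. Write $G(\pm r)=G_0\pm\kappa$. The choice of $x$ and $y$ means that $3\lambda Lr\ge2\kappa$. Take $u\in C$ with $\langle v,Ju\rangle=G_0$. If $x_{n-1}=y$ and $x_n=x$, then
$$\langle v,v_n\rangle=G_0+(1-\alpha_n)\kappa-3\lambda Lr\le G(-r),$$
so $x_{n+1}=y$. In the same way, $x_{n-1}=x$ and $x_n=y$ give $x_{n+1}=x$. Start from $x_1=y$ and $x_2=x$. □

Together with Theorem 4.2(a), this shows that such a space admits a constant step size valid for all $L$-Lipschitz problems if and only if it is 2-uniformly convex. We do not determine the exact threshold for $\lambda L$, which lies between $c_E/2$ and $2c_E/3$.
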